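# Saturation of information in particle tracking experiments in Kraichnan turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flows are measured by seeding them with identical tracers and comparing successive images. We ask how much can be gained by adding tracers, and answer the question for the Kraichnan model of turbulence on the unit torus in dimension $d\ge2$. For roughness exponent $0<\xi<2$, the mutual information between two unlabeled images taken a time $\Delta$ apart is at most $C(1+\ell_R^{-d})$, where $\ell_R=\Delta^{1/(2-\xi)}$ is the Richardson length. The bound does not depend on the number of particles, the diffusivity or the viscous scale. It requires that the diffusion length between the images be at least the viscous scale, and it survives the inviscid limit. The same quantity limits the number of velocity modes that any method can learn. For short intervals, dense seeding and diffusion length at most $\ell_R$, the information bound is attained up to a constant, and a correlation algorithm finds the displacements to within a multiple of $\ell_R$. In smooth flows without diffusion, by contrast, the information grows at least linearly with the number of particles. The proof rests on a multi-scale Poincaré inequality for the $N$-particle motion whose constant is independent of $N$.

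---

Particle tracking experiments record the positions of many tracers but not their identities. If the tracers move little between images, identities can be restored by proximity. In turbulence they often move much farther than the distance between them. Chertkov, Kroc, Krzakala, Vergassola and Zdeborová [1] showed numerically that a flow can still be learned in this situation, by summing the likelihood over all assignments of particles. Their tests concerned a velocity field that is linear in space. For multi-scale flows they proposed to learn $N_q$ Fourier harmonics in the same way. They expected success when $N_q$ is small compared with the number $N$ of particles, and left this untested.

Their proposal raises a question that precedes the choice of algorithm. Can two images resolve more and more of a turbulent flow as $N$ grows? Experimentalists know that velocity gradients degrade the correlation between images [2], and they compensate by refining their windows iteratively [3]. The full likelihood could conceivably do much better than any such method, since it uses every correlation among the particles.

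We show that in the Kraichnan model [4,5] the likelihood meets a limit that no number of particles removes. Suppose that the viscous range is absent, or is erased by molecular diffusion. Then two images share at most a constant amount of information per Richardson volume, and this order is attained for dense seeding and weak diffusion. For the Kolmogorov exponent in three dimensions, the information is then of order $\Delta^{-9/2}$, however large $N$ may be.

Earlier rigorous work approaches the problem from two sides.

On the statistical side, the planted matching model of [1] has been analyzed in depth for particles that move independently under a known law [6–8]. Estimation of smooth transport maps from unlabeled images is treated in [9]. The closest results to ours are those on the broken sample problem, due to Bai and Hsing [10] and to Jiao, Wu and Xu [11]. For independent pairs, they express the second moment of the likelihood through the singular values of the one-particle kernel and determine when it stays bounded in $N$. We use their formula in Appendix B. It does not apply directly to turbulence, where the common unknown velocity couples all the particles.

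On the side of turbulence, the explosive separation of Kraichnan trajectories is well understood [12,13], as is the resulting dissipation of a passive scalar [14]. Heat kernel estimates for the joint motion of $N$ particles are known at fixed $N$ [15]. Our problem requires control of the whole spectrum of that motion, uniformly in $N$. We know of no earlier estimate of this kind.

The paper is organized as follows. The Models section defines the experiment, reduces the information to a trace, and states the inequality that controls it. The Results section gives the upper bound, its consequence for learning the velocity, and three complementary statements. The main proofs are in Appendices A–D.

## I. Models

**Tracers in a Kraichnan flow.** The fluid fills the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. Fix $\xi>0$ and $s\ge4$, and put

$$
\sigma_k^2=|k|^{-d-\xi}(1+\eta|k|)^{-s},\qquad k\in\mathbb Z^d\setminus\{0\}.
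$$

Here $\eta\in(0,1]$ is the viscous scale. When $\xi>2$ we also allow $\eta=0$. Let $\mathfrak h$ be the Hilbert space of real, divergence-free, mean-zero vector fields with norm $\|v\|_{\mathfrak h}^2=\sum_k\sigma_k^{-2}|\hat v(k)|^2$. Let $(v_a)$ be its orthonormal basis of transverse sine and cosine waves.

The $N$ particles start independently and uniformly, and move according to

$$
dx_i=\sum_a v_a(x_i)\,dW_a+\sqrt{2\kappa}\,dB_i. \tag{1}
$$

The Brownian motions $W=(W_a)$ define the velocity and are shared by all particles. The $B_i$ are independent molecular noises. The Itô and Stratonovich readings of (1) agree. Given $W$, the particles are independent, and by incompressibility each remains uniformly distributed.

The data are the unordered sets $X$ and $Y$ of positions at times $0$ and $\Delta$. For $\xi<2$, an eddy of size $\ell\gg\eta$ turns over in a time $\ell^{2-\xi}$. The largest eddies that turn over between the images have size

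$$
\ell_R=\Delta^{1/(2-\xi)}.
$$

Kolmogorov scaling corresponds to $\xi=4/3$, which gives $\ell_R=\Delta^{3/2}$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,\xi,s$.

**Summing over assignments and over flows.** Let $\kappa>0$, and let $P_W$ be the one-particle transition density given the velocity. Relative to two independent images, the likelihood of the data is

$$
\mathcal Z(X,Y)=\frac1{N!}\,\mathbb E_W\operatorname{per}\big[P_W(x_i,y_j)\big].
$$

This is the partition function of [1], averaged over the flow. The mutual information is $I(X;Y)=\mathbb E\log\mathcal Z$. The chi-square divergence from independence is $\chi^2=\mathbb E\mathcal Z-1$.

For a vector field $v$, write $\partial_v=\sum_{i=1}^Nv(x_i)\cdot\nabla_i$. The motion (1) is a reversible diffusion on $\mathbb T^N$. Its generator $-H$ has Dirichlet form

$$
\mathcal E(F)=\frac12\sum_a\|\partial_{v_a}F\|^2+\kappa\|\nabla F\|^2, \tag{2}
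$$

with norms in $L^2(\mathbb T^N)$. Erasing the labels amounts to restricting $H$ to symmetric functions, and $\mathcal Z$ is the kernel of $e^{-\Delta H}$ on that space. Jensen's inequality therefore gives

$$
I(X;Y)\le\log(1+\chi^2)=\log\operatorname{Tr}e^{-2\Delta H}. \tag{3}
$$

All $N$-particle traces are taken over symmetric functions.

Keeping only the last term of (2) bounds the information by a quantity of order $(\kappa\Delta)^{-d/2}$, which diverges as $\kappa\to0$. A uniform bound must come from the first term. That term degenerates wherever particles approach one another, and this happens throughout the fluid when $N$ is large.

**Resampling the particles in a cube.** For $Q\subset\mathbb T$, let $p_Q$ act on $L^2(\mathbb T)$ by replacing a function on $Q$ by its average there, leaving it unchanged elsewhere. Set $E_Q=p_Q^{\otimes N}$. This orthogonal projection redraws every particle in $Q$ uniformly within $Q$. If $Q'\subset Q$, then $E_Q\le E_{Q'}$.

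**Proposition 1.** *Let $0<\eta\le1$. Let $\mathcal D$ be the family of dyadic cubes of $\mathbb T$, or any translate of it, and let $\ell_Q$ denote side length. For every $N$ and every $F\in H^1(\mathbb T^N)$,*

$$
\mathcal E(F)\ \ge\ c\sum_{Q\in\mathcal D}w(\ell_Q)\,\|(1-E_Q)F\|^2, \tag{4}
$$

*where*

$$
w(\ell)=\ell^{\xi-2}\Big(1+\frac\eta\ell\Big)^{-s}+\frac{\kappa}{\eta\ell}\,\mathbf 1_{\{\ell\le\eta\}}.
$$

Thus every cube in the inertial range loses the memory of its contents at the eddy turnover rate, regardless of how many particles it holds. Moreover, the rates of different cubes add. The proof is in Appendix A.

## II. Results

**Saturation of the information.** Our main result is the following.

**Theorem 2.** *Assume $0<\eta\le1$ and $\kappa\Delta\ge\eta^2$. For every $N\ge1$:*

*(a) If $0<\xi<2$, then*

$$
I(X;Y)\le\log\operatorname{Tr}e^{-\Delta H/2}\le C\,(1+\ell_R^{-d}).
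$$

*(b) If $0<\xi\le2$ and $\Delta\ge\Delta_0(d,\xi,s)$, then*

$$
I(X;Y)\le\chi^2\le Ce^{-c\Delta}.
$$

Both divergences are lower semicontinuous under weak convergence. The bounds on $I$ and $\chi^2$ therefore hold for every limit of the law of $(X,Y)$ as $\eta,\kappa\to0$ with $\kappa\Delta\ge\eta^2$. This includes the usual inviscid model, obtained by letting first $\eta$ and then $\kappa$ vanish.

Part (b) says that after a number of large-eddy turnovers that does not depend on $N$, no test can tell the second image from an unrelated one with appreciable advantage. It includes $\xi=2$, where the limiting velocity is log-Lipschitz, a regularity at which trajectories do not split [16].

**How many modes can be learned.** Let $W^-$ and $W^+$ be the increments of $W$ on the first and second halves of $[0,\Delta]$.

**Corollary 3.** *Under the assumptions of Theorem 2(a),*

$$
I(W^\pm;X,Y)\le C(1+\ell_R^{-d}).
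$$

*Let $g_1,g_2,\dots$ be independent standard Gaussian linear functionals of $W$ on $[0,\Delta]$, for instance the mode amplitudes $W_a(\Delta)/\sqrt\Delta$. Then any estimators $\hat g_a(X,Y)$ satisfy*

$$
\sum_a\Big(1-\mathbb E(\hat g_a-g_a)^2\Big)_+\le C(1+\ell_R^{-d}). \tag{5}
$$

*Proof.* Let $X'$ be the image at time $\Delta/2$. The history $W^-$ is independent of $X$, and $Y$ depends on $(W^-,X)$ only through $X'$. Hence

$$
I(W^-;X,Y)\le I(W^-,X;Y)\le I(X';Y).
$$

By incompressibility, $W^+$ is independent of $Y$. Also, $(W^+,Y)$ depends on $X$ only through $X'$. Hence

$$
I(W^+;X,Y)\le I(W^+,Y;X)\le I(X';X).
$$

By (3), both right sides are at most $\log\operatorname{Tr}e^{-\Delta H}$, which Theorem 2(a) controls.

The left side of (5) is at most $\sum_a\|\mathbb E[g_a|X,Y]\|^2$. This is at most the squared Hilbert–Schmidt norm of the conditional expectation restricted to linear functionals of $W$. Compute that norm in an orthonormal basis whose elements each depend on one half of the interval. For a standard Gaussian vector $g$, the entropy inequality gives $\mathbb E|\mathbb E[g|X,Y]|^2\le2I(g;X,Y)$. The squared norm is therefore at most $2I(W^-;X,Y)+2I(W^+;X,Y)$. ∎

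In particular, at most $C(1+\ell_R^{-d})$ modes can be estimated with a mean square error below half their variance. The criterion $N_q\ll N$ of [1] is therefore insufficient when the harmonics sought are part of a Kraichnan spectrum.

**The limit is attained.** The next two statements concern dense seeding and weak diffusion:

$$
0<\xi<2,\qquad N\ell_R^d\ge1,\qquad\kappa\Delta\le\ell_R^2. \tag{6}
$$

**Theorem 4.** *Assume (6) and $\Delta\le\Delta_1(d,\xi,s)$. Then $I(X;Y)\ge c\,\ell_R^{-d}$. If also $\kappa\Delta\ge\eta^2$, then*

$$
c\,\ell_R^{-d}\le I(X;Y)\le C\,\ell_R^{-d}.
$$

For small $\Delta$, the large eddies sweep the particles over a distance of order $\sqrt\Delta\gg\ell_R$. This does not prevent reconstruction.

**Theorem 5.** *Assume (6), and let $K\ge1$. A coarse-to-fine correlation algorithm computes from $(X,Y)$ a map $\hat\Phi$ with the following property. An additional tracer, released at any given point $x$, ends within distance $K\ell_R$ of $\hat\Phi(x)$ with probability at least $1-CK^{-c}$.*

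**Smooth flows.** The condition $\kappa\Delta\ge\eta^2$ cannot simply be dropped from Theorem 2. Nor does the inviscid form of part (b) extend beyond $\xi=2$.

**Theorem 6.** *Let $\kappa=0$, and suppose that $\eta>0$ or $\xi>2$. For every $\Delta>0$, we have $I(X;Y)\ge c_dN$ for all sufficiently large $N$.*

## III. Discussion

Under the assumptions of Theorem 4, including $\kappa\Delta\ge\eta^2$, one particle per Richardson volume already yields a fixed fraction of the information that any denser seeding can give. Further gains in order of magnitude must come from a shorter interval between images. The upper bounds apply to the exact likelihood, and hence also to Belief Propagation and Monte Carlo methods.

The proof uses the spectrum of the velocity only through the estimate (9) below. It does use whiteness in time, and we make no claim about Navier–Stokes flows. The constants come from a compactness argument and are not explicit.

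Two regimes remain open. One is $\xi=2$ at short times. The other is that of weakly diffusing tracers in a flow with a viscous range, $0<\kappa\Delta\ll\eta^2$, which is common in the laboratory. Theorem 6 shows that information reappears at the extreme of that regime. It would be useful to know how many particles this takes, and whether finite camera resolution can play the role that diffusion plays here.

## Appendix A: A spectral gap independent of the number of particles

We first prove a Poincaré inequality for two particles, and then transfer it to any number. The transfer is the stable spectral gap argument of representation theory [17,18]. The second step of Lemma A1 is a form of Furstenberg's argument on invariant measures of directions [19].

Let $D$ be either the open unit ball of $\mathbb R^d$ or the torus. Call a smooth divergence-free field *admissible* if:

- for the ball, it is supported in $2D$ and tangent to $\partial D$;
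- for the torus, it has mean zero.

Its flow $g_v^t$ preserves $D$ and volume. Let $Z_v=v(x)\cdot\nabla_x+v(y)\cdot\nabla_y$ be the generator of the induced unitary group on $L^2(D\times D)$.

A divergence-free field on a ball is the divergence of an antisymmetric matrix potential. Multiplying the potential by a cutoff gives a compactly supported, mean-zero, divergence-free field that agrees with the original on a smaller ball. We use this without further comment.

**Lemma A1.** *There is a finite set $\mathcal V$ of admissible fields such that*

$$
\|f\|^2\le C\sum_{v\in\mathcal V}\|Z_vf\|^2
$$

*for every real mean-zero $f\in L^2(D\times D)$ in the domains of these generators.*

*Proof.* Form a countable family of admissible fields as follows. For each pair of small concentric rational balls $O\Subset O'\Subset D$, include fields supported in $O'$ that coincide on $O$ with the constant fields $e_j$ and with the linear fields $Mx$. Here $M$ runs over a basis of the symmetric traceless matrices. When $D$ is the ball, also include, for each $j$, a field equal near $\overline D$ to

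$$
e_j-x_jx-\tfrac{d+1}2(1-|x|^2)e_j. \tag{7}
$$

This field is divergence-free and tangent to the sphere.

Suppose that no finite subfamily works. Then there are mean-zero $f_n$ with $\|f_n\|=1$ and $Z_vf_n\to0$ for every $v$ in the family. Let $\nu_n$ be the law of $(x,y,\theta)$ under the density $f_n^2$, where $\theta=(y-x)/|y-x|$. On the torus we use the shortest representative of $y-x$. Pass to a weak limit $\nu$ on $\overline D\times\overline D\times S^{d-1}$.

*Step 1: no mass escapes to the boundary.* We have $\|f_n^2\circ(g_v^t,g_v^t)-f_n^2\|_{L^1}\to0$. So the $x$-marginal $\mu$ of $\nu$ is invariant under each flow, and so is its restriction to the invariant set $\partial D$. Differentiating the coordinate $x_j$ along (7) gives

$$
\int_{\partial D}(1-x_j^2)\,d\mu=0.
$$

Summing over $j$ gives $(d-1)\mu(\partial D)=0$. The same holds for $y$.

*Step 2: no mass escapes to the diagonal.* Let $a\in C_c^\infty(O)$ and $b\in C^\infty(S^{d-1})$. Let $\rho$ be a smooth cutoff on $[0,\infty)$, equal to $1$ near $0$ and vanishing beyond $1$. Put

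$$
\varphi=a(x)\,b(\theta)\,\rho(|y-x|/\delta),
$$

with $\delta$ so small that $y\in O$ on the support of $\varphi$. For the fields that are affine on $O$, the function $Z_v\varphi$ is continuous in $(x,y,\theta)$. Since

$$
\int(Z_v\varphi)f_n^2=-2\int\varphi f_nZ_vf_n\to0,
$$

we obtain $\int Z_v\varphi\,d\nu=0$.

The constant fields give $\int(\partial_ja)\,b\,\rho\,d\nu=0$. For the field $Mx$,

$$
Z_v\varphi=\operatorname{div}(aMx)\,b\,\rho+a\,(\nabla_Sb\cdot M\theta)\,\rho+a\,b\,(\theta\cdot M\theta)\,\frac{|y-x|}{\delta}\,\rho',
$$

where $\nabla_S$ is the gradient on the sphere. The first term integrates to zero by the identity for constant fields. The last term is bounded and tends to zero pointwise as $\delta\to0$. Taking $b=\theta\cdot M\theta$ yields

$$
\int_{\{x=y\}}a(x)\,\big|M\theta-(\theta\cdot M\theta)\theta\big|^2\,d\nu=0.
$$

No direction is an eigenvector of every $M$ in the basis. Taking $a\ge0$ and varying $O$, we conclude that $\nu$ gives no mass to the diagonal in $D$.

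*Step 3: convergence to a constant.* Near any pair $x_0\ne y_0$ in $D$, the family contains fields that translate one point and leave the other fixed. Hence $\nabla f_n\to0$ in $L^2_{\rm loc}$ off the diagonal. The complement of the diagonal in $D\times D$ is connected because $d\ge2$. Along a subsequence, $f_n$ therefore converges there to a constant in $L^2_{\rm loc}$.

By Steps 1 and 2, the convergence holds in $L^2(D\times D)$. The limit has mean zero and norm one, which is impossible. ∎

**Lemma A2.** *Let $B\subset\mathbb T$ be a ball with center $z$ and radius $r<1/4$, and let $\mathcal V$ be the family of Lemma A1 for the unit ball. For every $N$,*

$$
\|(1-E_B)F\|^2\le Cr^2\sum_{v\in\mathcal V}\|\partial_{v((\cdot-z)/r)}F\|^2. \tag{8}
$$

*With the family for the torus, likewise, $\|(1-E_{\mathbb T})F\|^2\le C\sum_{v\in\mathcal V}\|\partial_vF\|^2$.*

*Proof.* We treat the ball, since the proof for the torus is the same. The rescaled flows preserve $B$ and volume, so they commute with $p_B$. Write

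$$
1-E_B=\sum_{i=1}^Np_B^{\otimes(i-1)}\otimes(1-p_B)\otimes1^{\otimes(N-i)}.
$$

The summands are mutually orthogonal projections that commute with the $N$-particle flows. It therefore suffices to prove (8) for $F$ in the range of one of them.

That range has the form $L_0^2(B)\otimes\mathcal H$, where $L^2_0$ denotes mean-zero functions. Each flow acts on it as a tensor product $U_t\otimes V_t$ of unitary groups, with $U_t$ the one-particle action. Regard $F$ as a Hilbert–Schmidt operator $T$ from $\mathcal H$ to $L_0^2(B)$. Let $f(x,y)$ be the kernel of $(TT^*)^{1/2}$. Then $\|f\|=\|F\|$, and $f$ has mean zero.

Applying the flow to $F$ replaces $(TT^*)^{1/2}$ by $U_t(TT^*)^{1/2}U_t^*$, whose kernel is $f(g^tx,g^ty)$. The action on the other particles has dropped out. The Araki–Yamagami inequality [20] states that $\||A|-|A'|\|_{\rm HS}\le\sqrt2\,\|A-A'\|_{\rm HS}$. It gives

$$
\|f\circ(g^t,g^t)-f\|\le\sqrt2\,\|(U_t\otimes V_t)F-F\|.
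$$

Dividing by $t$ and letting $t\to0$, we get $\|Z_vf\|\le\sqrt2\,\|\partial_vF\|$ for each rescaled field. Lemma A1, rescaled to $B$, now gives (8). ∎

**Proof of Proposition 1.** Consider first the cubes with $\sqrt d\,\ell_Q<1/4$. Enclose each in the concentric ball of radius $\sqrt d\,\ell_Q$. Fix $v\in\mathcal V$, let $v_Q$ be its rescaling to that ball, and put $\beta_\ell^2=\ell^\xi(1+\eta/\ell)^{-s}$. We claim that, for finitely supported coefficients $t_Q$,

$$
\Big\|\sum_Qt_Q\,\beta_{\ell_Q}v_Q\Big\|_{\mathfrak h}^2\le C\sum_Qt_Q^2. \tag{9}
$$

Put $u_\ell=\sum_{\ell_Q=\ell}t_Qv_Q$ and $\tau_\ell^2=\sum_{\ell_Q=\ell}t_Q^2$. The supports at one scale have bounded overlap, so

$$
\|\nabla^mu_\ell\|_{L^2}^2\le C_m\ell^{d-2m}\tau_\ell^2\qquad(m\ge0).
$$

Consider the Fourier shell $2^i\le|k|<2^{i+1}$, and set $z=2^i\ell$. The part of $\beta_\ell u_\ell$ in this shell has squared $\mathfrak h$-norm at most

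$$
Cz^{d+\xi}\max(1,z)^s\min(1,z^{-2m})\,\tau_\ell^2\le C\min(z,z^{-1})^2\,\tau_\ell^2,
$$

for $m$ large enough. Young's convolution inequality over the dyadic scales proves (9).

At a fixed configuration, $u\mapsto\partial_uF$ is a linear functional on $\mathfrak h$ with squared norm $\sum_a|\partial_{v_a}F|^2$. By duality, (9) gives

$$
\sum_Q\beta_{\ell_Q}^2\|\partial_{v_Q}F\|^2\le C\mathcal E(F).
$$

Sum over $v\in\mathcal V$, and use (8) together with $1-E_Q\le1-E_B$ for $Q\subset B$. This gives the first term of $w$ for these cubes.

The remaining cubes are bounded in number. They are covered by the torus case of Lemma A2, whose fields have $\mathfrak h$-norms bounded uniformly in $\eta\le1$.

For the second term of $w$, note that $1-E_Q\le\sum_i(1-p_Q^{(i)})$, where $p_Q^{(i)}$ acts on particle $i$. The ordinary Poincaré inequality on a cube gives

$$
\sum_{\ell_Q=\ell}\|(1-E_Q)F\|^2\le C\ell^2\|\nabla F\|^2.
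$$

Multiply by $\kappa/(\eta\ell)$ and sum over dyadic $\ell\le\eta$. ∎

## Appendix B: Counting the slowly decaying states

A single dyadic grid cannot give a bound uniform in $N$. The functions of the particle counts in its cells form a space whose dimension grows with $N$. We therefore use two grids: the standard one $\mathcal D$, and its translate $\mathcal D'$ by $(1/3,\dots,1/3)$.

A *tree* is a set of cubes of one grid that contains the parent of each of its members. A finite tree $\mathcal T$ defines a partition of $\mathbb T$, whose cells are the cubes outside $\mathcal T$ with parent in $\mathcal T$. The empty tree defines the trivial partition. Let $P_{\mathcal T}$ be the operator that averages over the cells.

**Lemma B1.** *For finite trees $\mathcal T\subset\mathcal D$ and $\mathcal T'\subset\mathcal D'$, and every $N$,*

$$
\operatorname{Tr}\big(P_{\mathcal T}^{\otimes N}P_{\mathcal T'}^{\otimes N}\big)\le\exp\big[C_d(1+|\mathcal T|+|\mathcal T'|)\big].
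$$

*Proof.* Let $1=\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $P_{\mathcal T}P_{\mathcal T'}P_{\mathcal T}$. The trace over symmetric functions is the sum of all monomials of degree $N$ in the $\mu_i$. As in [10,11], it is therefore at most $\prod_{i\ge1}(1-\mu_i)^{-1}$. We bound this product through spanning trees.

*The overlap graph.* Form a bipartite graph $G$ whose vertices are the cells of the two partitions. Join $A$ to $A'$ with weight $|A\cap A'|$ whenever this volume is positive. The weighted degree of a cell is its volume. The *level* of a cube of side $2^{-j}$ is $j$, and the level of an edge is the larger level of its endpoints.

In each coordinate, endpoints from the two grids at levels at most $j$ are at least $2^{-j}/3$ apart. Hence an edge of level $j$ has weight at least $3^{-d}2^{-dj}$.

Let $G_j$ be the subgraph induced by the cells of level at most $j$. Write $V_j$ for its number of vertices and $c_j$ for its number of components. Let $n_j$ be the total number of level-$j$ cubes in the two trees. We claim that

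$$
c_j\le1+2^dn_j. \tag{10}
$$

To see this, consider the overlap graph of all level-$j$ cubes of both grids. It is connected and has degree at most $2^d$. Deleting the $n_j$ cubes that belong to the trees leaves at most $1+2^dn_j$ components. Each surviving cube lies in a cell of level at most $j$, and every such cell contains a surviving cube. Overlapping cubes lie in overlapping cells. This proves (10). Taking $j$ large shows that $G$ is connected.

*A heavy spanning tree.* Choose a spanning tree of $G$ that restricts to a spanning forest of every $G_j$. Let $V$ be the number of vertices of $G$, and put $n=|\mathcal T|+|\mathcal T'|$. The levels of the edges of this spanning tree sum to

$$
\sum_{j\ge0}\big[(V-1)-(V_j-c_j)\big]=\sum_A\operatorname{level}(A)+\sum_{j\ge0}(c_j-1)\le\sum_A\operatorname{level}(A)+2^dn.
$$

Since $V\le2+2^dn$, the product of its edge weights is at least $e^{-C_d(1+n)}\prod_A|A|$.

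*The determinant.* The normalized Laplacian of $G$ has eigenvalues $1\pm\sqrt{\mu_i}$, together with eigenvalues equal to $1$. The product of its nonzero eigenvalues is thus $2\prod_{i\ge1}(1-\mu_i)$. By the matrix-tree theorem, the same product equals

$$
\frac{\sum_A|A|}{\prod_A|A|}\sum_{\text{spanning trees}}\ \prod_{\text{edges}}|A\cap A'|.
$$

Here $\sum_A|A|=2$. Keeping only the spanning tree constructed above gives $\prod_{i\ge1}(1-\mu_i)\ge e^{-C_d(1+n)}$. ∎

A grid contains at most $e^{C_d(m+1)}$ trees of size at most $m$. Hence there is a constant $b$, depending only on $d$, such that

$$
\sum_{|\mathcal T|,|\mathcal T'|\le m}\operatorname{Tr}\big(P_{\mathcal T}^{\otimes N}P_{\mathcal T'}^{\otimes N}\big)\le e^{b(m+1)}. \tag{11}
$$

**Proof of Theorem 2.** Put $K=200b$. Applying Proposition 1 to both grids gives

$$
\frac\Delta2\,\mathcal E(F)\ge c_1\sum_{Q\in\mathcal D\sqcup\mathcal D'}\Delta w(\ell_Q)\|(1-E_Q)F\|^2.
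$$

*Which cubes are costly.* Let $M=\max(1,K/c_1)$ and $\Delta_0=M(1+M)^s$. If $\eta/\ell\ge M$, the second term of $w$ and the assumption $\kappa\Delta\ge\eta^2$ give $\Delta w(\ell)\ge M$. Otherwise, the first term gives the same bound as soon as $\Delta\ell^{\xi-2}\ge\Delta_0$.

Thus $c_1\Delta w(\ell_Q)\ge K$ for all but $n_0$ cubes in each grid. In case (a), $n_0\le C\ell_R^{-d}$. In case (b), $n_0=0$.

*The active tree.* Within one grid, the projections $E_Q$ commute. In their joint spectral decomposition, call $Q$ *active* when $E_Q=0$. The active cubes form a tree, possibly infinite. The projection onto the event that this tree equals a given finite $\mathcal T$ is at most

$$
\prod_{A\text{ a cell of }\mathcal T}E_A=P_{\mathcal T}^{\otimes N}.
$$

Fix $\lambda\ge1$, and set $m=n_0+100\lambda/K$. Let $\Pi$ and $\Pi'$ project onto the events that the active tree in $\mathcal D$, respectively $\mathcal D'$, has at most $m$ cubes. Then $\Pi\le\sum_{|\mathcal T|\le m}P_{\mathcal T}^{\otimes N}$, and likewise for $\Pi'$. By (11),

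$$
\|\Pi\Pi'\|_{\rm HS}^2=\operatorname{Tr}(\Pi\Pi')\le e^{b(m+1)}.
$$

*Counting eigenvalues.* Let $F$ be a normalized symmetric eigenfunction of $\Delta H/2$ with eigenvalue at most $\lambda$. An active tree with more than $m$ cubes costs more than $100\lambda$. Markov's inequality therefore gives

$$
\|(1-\Pi)F\|\le\tfrac1{10},\qquad\|(1-\Pi')F\|\le\tfrac1{10}.
$$

Hence $\|\Pi\Pi'F\|\ge4/5$. Summing over an orthonormal set of such eigenfunctions shows that their number is at most

$$
2e^{b(m+1)}=2e^{b(n_0+1)+\lambda/2}.
$$

Grouping the eigenvalues into unit intervals, we obtain

$$
\operatorname{Tr}e^{-\Delta H/2}\le Ce^{bn_0}.
$$

Together with (3), this proves (a).

For (b), the term $Q=\mathbb T$ in (4) shows that all eigenvalues of $H$, except the one belonging to the constants, are at least $c$. Therefore

$$
\chi^2=\operatorname{Tr}e^{-2\Delta H}-1\le e^{-c\Delta}\operatorname{Tr}e^{-\Delta H/2}\le Ce^{-c\Delta}.\qquad∎
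$$

## Appendix C: Lower bounds on the information

**Describing the flow cheaply.** Divide $\mathbb T$ into $n=\ell^{-d}\ge2$ cubic bins, and suppose that $m=N\ell^d\ge1$. For a set $A$, define the standardized counts

$$
\hat X(A)=\frac{\#(X\cap A)-N|A|}{\sqrt m},\qquad\hat Y(A)=\frac{\#(Y\cap A)-N|A|}{\sqrt m}.
$$

For a bin $b$, the binomial moments satisfy $1/2\le\mathbb E\hat X(b)^2\le1$ and $\mathbb E\hat X(b)^4\le4$. Hölder's inequality then gives $\mathbb E|\hat X(b)|\ge1/6$.

**Lemma C1.** *Let $\Theta$ be a discrete random variable determined by $W$ and by independent auxiliary randomness. Suppose that $\Theta$ assigns a set $A_b$ to each bin $b$. Suppose also that the initial and final positions $x,y$ of a particle satisfy*

$$
\sum_b\mathbb P\big(\mathbf 1_{x\in b}\ne\mathbf 1_{y\in A_b}\big)\le\frac1{576}. \tag{12}
$$

*Then $I(X;Y)\ge n/288-\operatorname{Ent}(\Theta)$, where $\operatorname{Ent}$ is Shannon entropy.*

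*Proof.* Given $(W,\Theta)$, the particles are independent and have uniform marginals. So (12) bounds the average over bins of $\mathbb E(\hat X(b)-\hat Y(A_b))^2$ by $1/576$. Put

$$
S=\sum_b\hat X(b)\operatorname{sgn}\hat Y(A_b).
$$

The inequality $\alpha\operatorname{sgn}\beta\ge|\alpha|-2|\alpha-\beta|$ gives $\mathbb ES\ge n/12$.

Now suppose instead that $X$ is drawn independently of $(Y,\Theta)$. Given $(Y,\Theta)$, we have $S=m^{-1/2}\sum_i\big(g(x_i)-\int g\big)$ for some $g$ with $|g|\le1$. Hoeffding's inequality gives $\mathbb Ee^{\lambda S}\le e^{\lambda^2n/2}$.

The variational formula for relative entropy, with $\lambda=1/12$, yields $I(X;Y,\Theta)\ge n/288$. Finally, $I(X;Y,\Theta)\le I(X;Y)+\operatorname{Ent}(\Theta)$. ∎

**Relative dispersion.** Assume (6). Let $R_t$ be the separation of two tracers lifted to $\mathbb R^d$, with $|R_0|\le r$ and $r\ge\ell_R$. It is a martingale whose quadratic variation grows at rate at most $C(|R_t|^\xi+\kappa)$. Hence $q=\sup_{t\le\Delta}\mathbb E|R_t-R_0|^2$ satisfies $q\le C\Delta(r^\xi+q^{\xi/2}+\kappa)$. Solving this inequality gives

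$$
\mathbb E|R_\Delta-R_0|\le Cr^{\xi/2}\ell_R^{1-\xi/2}. \tag{13}
$$

**Proof of Theorem 4.** We choose a small constant $\delta$, then a large constant $B$, then a large constant $K$. Take $\delta$ and $B$ to be powers of two, and take a dyadic $\ell\in[K\ell_R,2K\ell_R)$. Group the bins into windows of side $B\ell$.

Release an auxiliary tracer at the center of each window, and round its displacement to the lattice $\delta\ell\,\mathbb Z^d$. Let $\Theta$ list these rounded displacements modulo $\mathbb Z^d$. Let $A_b$ be the translate of $b$ by the displacement of its window.

For $K$ large, (13) shows that the displacements of two tracers in the same or adjacent windows differ in mean by at most $\delta\ell$. Suppose that a particle starts in $b$ and misses $A_b$. Then either it starts within $\sqrt\delta\,\ell$ of $\partial b$, or its displacement differs from the rounded one by more than $\sqrt\delta\,\ell$. These events have total probability at most $C\sqrt\delta$. The opposite mismatch has the same probability, because $|A_b|=|b|$. So (12) holds for small $\delta$.

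Order the windows along a path of neighbors. In units of $\delta\ell$, successive differences of the rounded displacements are integer vectors of bounded mean length. Each therefore has bounded entropy. The first displacement has entropy at most $d\log(1/\delta\ell)$. Hence

$$
\operatorname{Ent}(\Theta)\le CnB^{-d}+d\log(1/\delta\ell).
$$

This is at most $n/576$ when $B$ is large and $\Delta$ is small. Lemma C1 gives the lower bound, and Theorem 2(a) gives the upper bound. ∎

**Proof of Theorem 6.** Here the velocity covariance is of class $C^{2+\varepsilon}$ for some $\varepsilon>0$. Equation (1) therefore generates volume-preserving diffeomorphisms $\Phi$ of class $C^{1,\alpha}$ for some $\alpha>0$ [21]. Choose $L$ so that the $C^{1,\alpha}$ norm of the time-$\Delta$ map exceeds $L$ with probability at most $1/1200$. On that exceptional event, let $\Theta$ be a blank symbol and put $A_b=\emptyset$.

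Take the smallest dyadic $\ell$ with $N\ell^d\ge1$. Use windows of dyadic side $h\asymp\ell^{1/(1+\alpha/2)}$. Off the exceptional event, let $\Theta$ record the first-order Taylor polynomial of $\Phi$ at each window center, with coefficients rounded to precision $\ell^2$. Let $A_b$ be the image of $b$ under the polynomial of its window.

These affine maps have bounded inverses and determinant $1+o(1)$. They approximate $\Phi$ on their windows to within $O(h^{1+\alpha}+\ell^2)=o(\ell)$. So (12) holds for large $N$. Also,

$$
\operatorname{Ent}(\Theta)=O\big(h^{-d}\log(1/\ell)\big)=o(n).
$$

Since $n\ge2^{-d}N$, Lemma C1 completes the proof. ∎

## Appendix D: A coarse-to-fine algorithm

The algorithm is a version of multigrid image correlation [3]. In this appendix, distances on $\mathbb T$ are measured in the maximum norm. We may assume that $K$ is large.

**The algorithm.** We assign a displacement $\hat a_Q$ to each dyadic cube $Q$, proceeding from large cubes to small ones. We stop at the largest dyadic side $h$ with $3\sqrt d\,h\le K\ell_R$. For cubes of side at least $1/4$, put $\hat a_Q=0$.

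For a smaller cube of side $h$, set $t=h/\ell_R$ and $\gamma=(2-\xi)/4$. Choose dyadic numbers

$$
\ell\asymp ht^{-\gamma},\qquad\delta\asymp t^{-\gamma/(4d)}.
$$

Divide $Q$ into $n=(h/\ell)^d$ bins. Since $\ell\ge\ell_R$, we have $m=N\ell^d\ge1$, and we standardize the counts as in Appendix C. Let $\psi(z)=\max(-1,\min(z,1))$. Among the points of $\delta\ell\,\mathbb Z^d$ within $6h$ of the parent's estimate, let $\hat a_Q$ maximize

$$
S(a)=\sum_{b\subset Q}\hat X(b)\,\psi\big(\hat Y(b+a)\big).
$$

The output is $\hat\Phi(x)=x+\hat a_Q$, where $Q$ is the last cube containing $x$.

**Proof of Theorem 5.** Let $a^*=a_Q^*$ be the displacement of an auxiliary tracer released at the center of $Q$. It is independent of $X$. We compare $S$ with a score that involves only the first image:

$$
S^\circ(a)=\sum_{b\subset Q}\hat X(b)\,\psi\big(\hat X(b+a-a^*)\big).
$$

*The two scores are close.* By (13), a particle starting within $13h$ of $Q$ has a displacement that differs from $a^*$ by at most $C\ell t^{-\gamma}$ in mean. Consider the cubes $b'=b+a-a^*$, where $b\subset Q$ is a bin and $a$ is a lattice point with $|a-a^*|\le11h$. Each point lies in at most $C\delta^{-d}$ distinct cubes $b'$. The argument used for (12), now with a boundary layer of width $\ell t^{-\gamma/2}$, gives

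$$
\mathbb E\sum_{b'}\big(\hat Y(b'+a^*)-\hat X(b')\big)^2\le C\delta^{-d}nt^{-\gamma/2}\le Cnt^{-\gamma/4}.
$$

By Cauchy–Schwarz, the maximum of $|S-S^\circ|$ over these lattice points has mean at most $Cnt^{-\gamma/8}$.

*The nearest lattice point scores well.* Let $a^\circ$ be the lattice point nearest to $a^*$, and put $S_0=\sum_b\hat X(b)\psi(\hat X(b))$. Cauchy–Schwarz gives $\mathbb E|S^\circ(a^\circ)-S_0|\le Cn\sqrt\delta$. The binomial moment bounds give $\mathbb ES_0\ge c_0n$ for an absolute constant $c_0>0$.

Resampling one particle changes $S_0$ by at most $C/\sqrt m$, and only if the particle lies in $Q$ before or afterwards. The Efron–Stein inequality gives $\operatorname{Var}S_0\le Cn$. Hence $S(a^\circ)\ge3c_0n/4$ with probability at least $1-Ct^{-c}$.

*Distant lattice points score poorly.* Suppose that $|a-a^*|>2h$, so that $Q+a-a^*$ is disjoint from $Q$. Condition on $a^*$ and on the particles that start outside $Q$. Let $N_Q$ be the number that start inside. Then

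$$
S^\circ(a)=\frac1{\sqrt m}\sum_{x_i\in Q}\big(g(x_i)-\bar g\big)+\frac{N_Q-nm}{\sqrt m}\,\bar g,
$$

where $g$ is a fixed function with $|g|\le1$, and $\bar g$ is its average on $Q$.

With probability at least $1-C/n$, we have $|N_Q-nm|\le c_0n\sqrt m/8$. On this event, Hoeffding's inequality bounds the probability that $S^\circ(a)>c_0n/4$ by $e^{-cn}$. There are at most $C\delta^{-d}n$ lattice points to consider. So, with probability at least $1-Ct^{-c}$, every lattice point with $2h<|a-a^*|\le11h$ has $S(a)\le c_0n/2$.

*Induction over scales.* We show that $|\hat a_Q-a_Q^*|\le2h$ along the cubes containing $x$. This is automatic when $h\ge1/4$. Suppose that it holds for the parent of $Q$. By (13), the auxiliary displacements of $Q$ and its parent differ by at most $h$, except with probability $Ct^{-2\gamma}$. In that case the search region contains $a^\circ$ and lies within $11h$ of $a^*$. The two preceding paragraphs then give the claim for $Q$, except with probability $Ct^{-c}$.

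The values of $t$ form a geometric sequence whose smallest term is comparable to $K$. The failure probabilities therefore sum to at most $CK^{-c}$. Finally, by (13), the tracer released at $x$ has a displacement within $h$ of $a_Q^*$ for the last cube, except with probability $CK^{-c}$. The total error is at most $3h$ in the maximum norm, and hence at most $K\ell_R$ in Euclidean distance. ∎

## References

1. M. Chertkov, L. Kroc, F. Krzakala, M. Vergassola and L. Zdeborová, *Inference in particle tracking experiments by passing messages between images*, PNAS **107**, 7663 (2010); arXiv:0909.4256.
2. J. Westerweel, *On velocity gradients in PIV interrogation*, Exp. Fluids **44**, 831 (2008).
3. F. Scarano and M. L. Riethmuller, *Iterative multigrid approach in PIV image processing with discrete window offset*, Exp. Fluids **26**, 513 (1999).
4. R. H. Kraichnan, *Small-scale structure of a scalar field convected by turbulence*, Phys. Fluids **11**, 945 (1968).
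5. G. Falkovich, K. Gawędzki and M. Vergassola, *Particles and fields in fluid turbulence*, Rev. Mod. Phys. **73**, 913 (2001).
6. J. Ding, Y. Wu, J. Xu and D. Yang, *The planted matching problem: sharp threshold and infinite-order phase transition*, Probab. Theory Relat. Fields **187**, 1 (2023).
7. D. Kunisky and J. Niles-Weed, *Strong recovery of geometric planted matchings*, Proc. SODA (2022).
8. Z. Fan, T. L. H. Wee and K. Y. Yang, *Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit*, arXiv:2603.08542.
9. E. Li, W. Cheng and J. Wong, *Learning near-identity transport from unlabelled particle snapshots*, arXiv:2612.34155.
10. Z. Bai and T. Hsing, *The broken sample problem*, Probab. Theory Relat. Fields **131**, 528 (2005).
11. S. Jiao, Y. Wu and J. Xu, *The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions*, arXiv:2503.14619.
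12. D. Bernard, K. Gawędzki and A. Kupiainen, *Slow modes in passive advection*, J. Stat. Phys. **90**, 519 (1998).
13. Y. Le Jan and O. Raimond, *Integration of Brownian vector fields*, Ann. Probab. **30**, 826 (2002).
14. K. Rowan, *On anomalous diffusion in the Kraichnan model and correlated-in-time variants*, Arch. Ration. Mech. Anal. **248** (2024).
15. V. Hakulinen, *Passive advection and the degenerate elliptic operators $M_n$*, Commun. Math. Phys. **235**, 1 (2003).
16. S. Fang and T. Zhang, *A study of a class of stochastic differential equations with non-Lipschitzian coefficients*, Probab. Theory Relat. Fields **132**, 356 (2005).
17. M. E. B. Bekka, *Amenable unitary representations of locally compact groups*, Invent. Math. **100**, 383 (1990).
18. S. Popa, *On the superrigidity of malleable actions with spectral gap*, J. Amer. Math. Soc. **21**, 981 (2008).
19. H. Furstenberg, *Noncommuting random products*, Trans. Amer. Math. Soc. **108**, 377 (1963).
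20. H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Commun. Math. Phys. **81**, 89 (1981).
21. H. Kunita, *Stochastic Flows and Stochastic Differential Equations* (Cambridge University Press, 1990), Chapter 4.
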